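# Ergodicity thresholds for MCMC sampling of colourings of $G(n,d/n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain can sample colourings from an arbitrary initial state only if it is ergodic. We ask how few colours this allows on $G(n,d/n)$, when the number of colours $k$ is a large constant and $d\le(2-\epsilon)k\ln k$.

For the single-site Glauber dynamics we show that, with high probability, ergodicity is lost at
$$d=k(\ln k-\ln\ln k+\ln2+o_k(1)).$$
Only the leading term was known. Blocks move the threshold. The dynamics that updates all connected sets of at most $\ln^2n$ vertices is ergodic up to $d=k(\ln k-O(1))$, and no dynamics with blocks of size $o(n)$ is ergodic beyond $d=k(\ln k+\ln 2+o_k(1))$. Both thresholds lie below the reconstruction threshold by order $k\ln\ln k$.

The obstruction is a family of atypical frozen colourings. We prove their existence by a second moment argument, after revealing the part of the graph around the vertices of atypical degree.

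## 1 Introduction

*Throughout, $\mathbf G=G(n,d/n)$ is the binomial random graph, $k$ is a large fixed integer, colourings are proper, and "w.h.p." means with probability tending to 1 as $n\to\infty$.*

Efthymiou [8] proved that a block dynamics on the $k$-colourings of $\mathbf G$ mixes in $O(n\ln n)$ steps when $k\ge\frac{11}2d$ and $d$ is large. He also recorded the expectation that the chain stops being ergodic below $k=d$. Polynomial mixing was later shown for $k>1.764d$ [9], and recently for $k\ge(1+o(1))d$ [13, 15]. Here we determine the point at which ergodicity ends this line of improvements.

That point is far below $k=d$. Anastos and Frieze [3], building on [4], proved that the Glauber dynamics is ergodic for $d\le k(\ln k-(4+o(1))\ln\ln k)$. In the other direction, Molloy [14], refining [1], proved that typical colourings are frozen from $d=k(\ln k+\ln\ln k+1+o(1))$ onwards. The reconstruction threshold, where the colourings are predicted to split into clusters, is $k(\ln k+\ln\ln k+O(1))$ [16]. These results leave open whether local chains remain ergodic up to clustering.

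We improve both bounds, and for single-site updates we close the gap to $o(k)$. Local chains fail well before clustering, because of colourings that are rare under the uniform distribution. An analogous family of "locked" solutions was predicted for hypergraph bicolouring, by the non-rigorous cavity method, in [6].

**Notation.** Put $x=d/k$ and $q=k-1$. We let $n\to\infty$ first. The symbols $o(\cdot),O(\cdot)$ refer to $k\to\infty$ with $\epsilon$ fixed, and $o_n,O_n$ refer to $n\to\infty$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{Po}$ for the Poisson law.

### 1.1 The dynamics

A *block dynamics* is specified by a family of vertex sets, which may overlap. Each step picks a random block and recolours it uniformly, given the colours outside it. The *Glauber dynamics* has the single vertices as its blocks.

A *move* passes from one colouring to another. A *single move* changes one vertex. A *block move* changes only vertices of a connected set of size at most $\ln^2n$.

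**Theorem 1.** *Let $\epsilon\in(0,1)$, let $k\ge k_0(\epsilon)$ and let $d$ be fixed.*

*(a) If $d\le k(\ln k-\ln\ln k+\ln2-\epsilon)$, then w.h.p. $\mathbf G$ is $k$-colourable and the Glauber dynamics is ergodic.*

*(b) If $k(\ln k-\ln\ln k+\ln2+\epsilon)\le d\le(2-\epsilon)k\ln k$, then w.h.p. $\mathbf G$ is $k$-colourable and the Glauber dynamics is not ergodic.*

**Theorem 2.** *Let $\epsilon,k,d$ be as above.*

*(a) If $d\le k(\ln k-10^9)$, then w.h.p. the dynamics whose blocks are all connected sets of at most $\ln^2n$ vertices is ergodic.*

*(b) If $k(\ln k+\ln2+\epsilon)\le d\le(2-\epsilon)k\ln k$, then w.h.p. $\mathbf G$ is $k$-colourable and no dynamics with blocks of size at most $n/(2k^5)$ is ergodic.*

In terms of $d$, the two thresholds are
$$k=\frac d{\ln d-2\ln\ln d+\ln2+o(1)}\qquad\text{and}\qquad k=\frac d{\ln d-\ln\ln d+O(1)}.$$
Theorem 2(b) applies to the blocks of [8, 9], which have $o_n(n)$ vertices, and to any replacement for them of that size. It also applies at $k=\lceil d/\ln d\rceil$. There Galanis and Zhang [11] sample colourings in expected polynomial time, with error $n^{-\omega(1)}$, by an edge-insertion algorithm. So such sampling remains possible after every local chain has ceased to be ergodic.

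We prove no upper bounds on mixing times, and we do not determine the constant term of the block threshold.

### 1.2 Analysis of the dynamics

The negative results come from the following theorem. For $r\in\{1,2\}$ put
$$\theta=\Pr[\mathrm{Po}(x)<r],\qquad L=k\theta .$$

**Theorem 3.** *Let $\epsilon>0$, let $k$ be large, and suppose that $x/2+L\le(1-\epsilon)\ln k$. W.h.p. $\mathbf G$ has a $k$-colouring $\sigma$ and a set of at least $(1-k^{-5})n$ vertices, the core, with the following property.*

- *If $r=1$, no sequence of single moves from $\sigma$ changes a core vertex.*
- *If $r=2$, along any sequence of moves from $\sigma$, each changing at most $n/(2k^5)$ vertices, at most $\sqrt n$ core vertices ever change.*

Theorem 3 is proved in Section 5. The function $x/2+L$ is convex for $x\ge1$. At both ends of the range in Theorem 1(b) with $r=1$, or in Theorem 2(b) with $r=2$, it is at most $(1-\epsilon/4)\ln k$. A cyclic shift of the colours of $\sigma$ is then unreachable from $\sigma$. This proves both parts (b).

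The positive results come from the next theorem, proved in Section 4. Let $C_0=10^8$.

**Theorem 4.** *Let $\epsilon\in(0,1)$, let $k$ be large, and let $k/20\le d\le d^*(k)$, where $d$ may depend on $n$. W.h.p. every $k$-colouring of $\mathbf G$ can be turned into one with an unused colour*

*(a) by single moves, if $d^*(k)=k(\ln k-\ln\ln k+\ln2-\epsilon)$;*

*(b) by block moves, if $d^*(k)=k(\ln k-5C_0)$.*

## 2 Ergodicity: proof techniques

A rough count explains the thresholds. There are $k^n$ assignments of colours, and a balanced one is proper with probability about $e^{-nx/2}$. The chance that every vertex has $r$ neighbours of each other colour is about $e^{-nL}$. For $x\sim\ln k$ these factors balance at $L\sim\frac12\ln k$.

The difficulty in Theorem 3 is that the frozen colouring must be exact. When $r=1$, one movable vertex can release others, so we cannot afford to approximate. Yet low-degree vertices cannot see all the colours. We therefore reveal their surroundings first and treat each revealed component as one node of a configuration model. We then combine a second moment argument, extending that of Achlioptas and Naor [2], with small subgraph conditioning [12], which was applied to ordinary colourings in [5].

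For Theorem 4 we shrink colour classes until several of them together induce a degenerate graph. With blocks, a vertex leaves its class while the colours rotate around a cycle attached to it.

Let $\lambda=-\ln(1-d/n)$. The multigraph $\mathbf G^*$ has $\mathrm{Po}(\lambda)$ edges on each pair and $\mathrm{Po}(\lambda/2)$ loops at each vertex, all independent. Deleting loops and merging parallel edges gives $\mathbf G$. The *weight* of a vertex set $S$ is $\lambda|S|$, so the total weight is $d+o_n(1)$.

**Lemma 1.** *Let $k$ be large and $d\le2k\ln k$. W.h.p. the following hold.*

*(i) If $d\ge k/20$, every set of $s\le n/d^4$ vertices spans fewer than $3s/2$ edges of $\mathbf G^*$.*

*(ii) For $m\in\{\lceil\ln^2k\rceil,k\}$, every set of weight at most $m/10$ induces an $(m-2)$-degenerate subgraph of $\mathbf G$.*

*(iii) Independent sets have weight at most $3\ln k$. The maximum degree and the number of triangles are at most $\ln n$.*

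We combine (ii) with a result of [7]: any two $m$-colourings of an $(m-2)$-degenerate graph are joined by single moves. Such a graph is also $(m-1)$-colourable.

The next lemma is a covariance form of Janson's inequality.

**Lemma 2.** *Let $N_{ab}\sim\mathrm{Po}(\lambda_{ab})$ be independent variables indexed by the unordered pairs of a finite set. Put $N_a=\sum_bN_{ab}$, $\lambda_a=\mathbb EN_a$ and $\theta_a=\Pr[N_a<r]$. Consider two Poisson variables of means $\lambda_a,\lambda_b$ that share a $\mathrm{Po}(t\lambda_{ab})$ summand and are otherwise independent, and let $\theta_{ab}(t)$ be the probability that both are less than $r$. If $\lambda_a>0$ on $S$, then*
$$\ln\Pr[N_a\ge r\ \ \forall a\in S]\le-\sum_{a\in S}\theta_a+\sum_{\{a,b\}\subseteq S}\frac{\lambda_{ab}\int_0^1\theta_{ab}(t)\,dt}{(1-\theta_a)(1-\theta_b)} .$$

Both lemmas are proved in Section 8.

## 3 Ergodicity: proof of Theorems 1(a) and 2(a)

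We remove one colour at a time, as in [3, 4]. Take either case of Theorem 4. Choose $k_1$ so that for $k\ge k_1$ that theorem and Lemma 1 apply, $d^*(k)\ge0$, and $d^*(k)-d^*(k-1)\le\ln(k/40)$.

We show by induction on $k\ge k_1$ that, whenever $d\le d^*(k)-d^*(k_1)$, w.h.p. $k$-colourings exist and are all joined by the relevant moves. This suffices, since $d^*(k_1)=o(k)$ and $\epsilon$ is arbitrary.

If $d\le k/20$, apply Lemma 1(ii) with $m=k$. This covers $k=k_1$.

Otherwise scan the vertices and build an independent set $I$ greedily, stopping at size $\lceil(n/d)\ln(k/40)\rceil$. The number of vertices scanned is a sum of independent geometric variables with total mean at most $(1+o_n(1))kn/(40d)$. By Chebyshev's inequality the procedure succeeds w.h.p.

No pair outside $I$ has been examined. So $\mathbf G-I$ is a binomial random graph with parameter at most $d-\ln(k/40)\le d^*(k-1)-d^*(k_1)$.

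From any colouring, free a colour by Theorem 4 and move class $k$ into it. Then give colour $k$ to all of $I$. The induction hypothesis for $\mathbf G-I$, with $k-1$ colours, finishes the proof. ∎

## 4 Emptying a colour: proof of Theorem 4

Write $V_j$ for the colour classes, $x_j$ for their weights, and $m=\lceil\ln^2k\rceil$. We may assume that no class ever becomes empty. It is enough to produce $m$ classes of weight at most $1/10$. Indeed, by Lemma 1(ii), single moves then recolour their union with $m-1$ of their colours.

### 4.1 Single moves

For a nonempty set $\Gamma$ of colours put $\Lambda(\Gamma)=\sum_{j\in\Gamma}e^{-x_j}$. A vertex is *$\Gamma$-blocked* if it has a neighbour in every class of $\Gamma$ other than its own.

**Claim 1.** *W.h.p., for all colourings without empty classes and all $\Gamma$, at most*
$$n\Big(\frac{\ln k-x/2+2}{\Lambda(\Gamma)}+\frac{|\Gamma|}d\Big)$$
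*vertices are $\Gamma$-blocked.*

*Proof.* Fix an assignment $\sigma$, the set $\Gamma$, and a vertex set $S$ larger than this bound. By convexity, $\sigma$ is proper with probability at most $e^{-nx/2+O_n(1)}$. This event is independent of the edges between classes.

Apply Lemma 2 with $r=1$ to the indices $(v,j)$, $j\ne\sigma(v)$, where the edges on a pair $uv$ link $(v,\sigma(u))$ with $(u,\sigma(v))$. Use the indices with $v\in S$ and $j\in\Gamma$. The first sum in the lemma is at least $|S|\Lambda(\Gamma)-n$. The second is at most
$$\frac{e^\lambda}{2\lambda}\Big(\sum_{j\in\Gamma}\frac{x_j}{e^{x_j}-1}\Big)^2\le\frac nd|\Gamma|\Lambda(\Gamma),$$
by Cauchy–Schwarz and $y/(e^y-1)\le e^{-y/2}$.

So $\sigma$ is proper and all of $S$ is blocked with probability at most $k^{-n}e^{-n+O_n(1)}$. There are at most $k^n2^{n+k}$ choices of $\sigma,S,\Gamma$. ∎

We first build a set $R$ of $\lfloor k/\ln^2k\rfloor$ colours whose classes have weight at most $(1-\epsilon/2)\ln k$. Given the current $R$, let $\Gamma=[k]\setminus R$. Jensen's inequality gives $\Lambda(\Gamma)\ge(1-o(1))ke^{-x}$. By Claim 1 and averaging, in some class $i\in\Gamma$ the blocked vertices have weight at most
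$$(1+o(1))\Big(\frac{x(\ln k-x/2+2)e^x}k+1\Big)\le(e^{-\epsilon}+o(1))\ln k\le(1-\epsilon/2)\ln k .$$
Here we used that the left side increases with $x$, and substituted $x=d^*(k)/k$. Move each unblocked vertex of $V_i$ to an available colour of $\Gamma\setminus\{i\}$. These moves do not interfere, since $V_i$ is independent. Add $i$ to $R$ and repeat.

Next perform $m$ rounds with $\Gamma=R$. Each round picks an untreated class outside $R$ and moves its unblocked vertices into $R$. By Lemma 1(iii), these rounds raise the mean weight of the classes in $R$ by at most $3m\ln k/|R|=o(1)$. Hence $\Lambda(R)\ge k^{\epsilon/3}$ throughout.

At least $k/2$ classes are eligible in each round. By Claim 1, one of them has blocked weight $O(k^{-\epsilon/3}\ln^2k+|R|/k)\le1/10$, and we pick that one. This gives the $m$ required classes. ∎

### 4.2 Block moves

**Proposition 1.** *W.h.p. the following holds for all colourings and all $y>0$. If at least $C_0e^y(\ln k)/y$ classes, and at least four, have weights in $(y/2,y]$, then some block move increases $\sum_j|V_j|^2$.*

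Among the colourings reachable from the given one, take one that maximises $\sum_j|V_j|^2$. Suppose it has fewer than $m$ classes of weight at most $1/10$. For $y\in[\frac12\ln k,\ln k]$, apply Proposition 1 at the values $y,y/2,y/4,\dots$ that are at least $1/10$. The number of classes of weight at most $y$ is then at most
$$2C_0e^y+O(e^{y/2}\ln k\ln\ln k)+m\le3C_0e^y.$$
Consequently
$$d+o_n(1)=\sum_jx_j\ge k\ln k-\int_0^{\ln k}|\{j:x_j\le y\}|\,dy\ge k(\ln k-4C_0).$$
This contradiction proves Theorem 4(b). ∎

### 4.3 Proof of Proposition 1

Given disjoint classes, draw an *arc* $v\to w$ if $v,w$ lie in different classes and $w$ is the only neighbour of $v$ in the class of $w$.

Call a family of at most $k$ disjoint sets *rich* if its union $U$ has weight at least $(C_0/4)e^{y'}\ln k$, where $y'$ is the largest weight of a member. Put $s=\lceil|U|/1000\rceil$. Then $|U|\ge n/d$, and each member has at most $s/2$ vertices.

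**Claim 2.** *W.h.p., in every rich family, any $S,T\subseteq U$ with $|S|,|T|\ge s$ have more than $|U|$ arcs from $S$ to $T$.*

*Proof.* The number $X_v$ of arcs from $v$ to $T$ is a sum of independent indicators, one per class. Its mean is at least $(s/2)(d/n)e^{-y'}\ge C_0\ln k/9000$. Each potential edge affects at most two of the $X_v$. Finner's inequality [10] therefore gives
$$\mathbb E\prod_{v\in S}e^{-X_v}\le\prod_{v\in S}(\mathbb Ee^{-2X_v})^{1/2}\le k^{-4|U|}.$$
So the failure probability is at most $e^{|U|}k^{-4|U|}$. For a given $|U|$ there are at most $(4ekn/|U|)^{|U|}\le k^{3|U|}$ choices of the family, $S$ and $T$. ∎

We also need the following fact. *In a rooted subtree $T$ of $\mathbf G$ of depth at most $\ln^2n$, at most $2|T|$ edges of $\mathbf G$ join a vertex to one of its ancestors.* If $|T|\le n/d^4$, this is Lemma 1(i). Otherwise, delete the $O_n(\ln^2n)$ vertices whose subtrees have more than $n/d^4$ vertices. They meet $O_n(\ln^3n)$ edges, and Lemma 1(i) applies to each remaining subtree.

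Now take as many of the given classes as possible, subject to their number being divisible by four. They form a rich family. Split them into four groups of equally many classes, with unions $U_0,\dots,U_3$. Put the largest classes in $U_0$ and the smallest in $U_3$. Each $U_i$ has at least $|U|/8$ vertices.

*Expansion.* Let $X\subseteq U_1$ be a largest set with $|X|\le2s$ that sends at most $10|X|$ arcs to $W=U_1\setminus X$. Claim 2 gives $|X|<s$. By maximality, each nonempty $Y\subseteq W$ with $|Y|\le s$ sends more than $10|Y|$ arcs to $W\setminus Y$.

*Paths.* By Claim 2, all but at most $s$ vertices $z\in U_0$ have an arc into $W$. Starting with such an arc, grow a tree of arcs rooted at $z$, and let $Y\subseteq W$ be its set of non-root vertices.

Call an arc $a\to b$ with $a\in Y$ *forbidden* if $a$ is adjacent to an ancestor whose child on the path to $a$ has the colour of $b$. The arcs out of $a$ lead to distinct colours, so each edge to an ancestor forbids at most one arc. Thus at most $2(|Y|+1)\le4|Y|$ arcs are forbidden.

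In each round, attach every vertex of $W\setminus Y$ that receives a permitted arc from $Y$. While $|Y|\le s$, this adds at least $6|Y|/\ln n$ vertices. After at most $\frac15\ln^2n$ rounds we have $|Y|\ge s$. By Claim 2, all but at most $s$ vertices $z'\in U_0$ now receive an arc from $Y$. Write $z\Rightarrow_1z'$ for these, and define $\Rightarrow_2$ in the same way using $U_2$.

*The move.* Each of the two relations fails for at most $2s|U_0|$ ordered pairs in $U_0$. At most $s|U_0|/2$ ordered pairs have equal colours. So all but at most $5s$ vertices $z\in U_0$ have a partner $z'$ of a different colour with $z\Rightarrow_1z'\Rightarrow_2z$. This places $z$ on a directed cycle. By Claim 2 and Lemma 1(iii), there is an arc $v\to z$ from some $v\in U_3$ to such a $z$ that lies in no triangle.

Give $v$ the colour of $z$, and give each vertex of the cycle the old colour of its successor. By the definition of an arc, there is no conflict with an unchanged vertex. Suppose two adjacent changed vertices receive the same colour. If that colour belongs to $U_1$ or $U_2$, the later of the two used a forbidden arc. If it belongs to $U_0$, they are the two predecessors of $z$, so $vz$ lies in a triangle. Both are impossible.

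This is therefore a block move. The class of $v$ loses one vertex, the class of $z$ gains one, and the other sizes are unchanged. The class of $z$ was at least as large as that of $v$, so $\sum_j|V_j|^2$ increases. ∎

## 5 Frozen colourings: proof of Theorem 3

The hypothesis implies $\ln k-\ln\ln k\le x\le2\ln k$ and $L\le\ln k$. Put $D_\pm=d\pm2d^{0.6}$ and $A=k(k-1)$.

**Lemma 3.** *One can reveal the degrees and a spanning subgraph $H$ of $\mathbf G^*$ so that the remaining, free, half-edges are matched uniformly at random, and w.h.p. the following hold.*

*(i) At least $(1-k^{-5})n$ vertices $v$, forming the core, have $D_v\in[D_-,D_+]$ free half-edges. The other vertices have none.*

*(ii) $\sum|a|^3\le k^{-5}n$, summed over the components $a$ of $H$ with at least two vertices.*

*(iii) The number $N$ of free half-edges is divisible by $A$.*

*(iv) For each $D\in\{\lfloor d\rfloor,\lfloor d\rfloor+1\}$, linearly many isolated vertices of $H$ have $D_v=D$.*

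Lemma 3 is proved in Section 8.3.

Let $\mathcal E$ be the event that $\mathbf G^*$ is loopless and satisfies Lemma 1(i). The loops are independent of $\mathbf G$, and they are absent with probability bounded away from zero. So it suffices to show that the theorem fails on $\mathcal E$ with probability $o_n(1)$. On $\mathcal E$, every subgraph with at most $n/d^4$ vertices is 3-colourable.

Fix any sequence of outcomes of Lemma 3 that satisfy (i)–(iv) and have $H$ 3-colourable. We call the components of $H$ *nodes*.

Define a random *labelling* $Y$, independently on each node, as follows. Choose a uniform $k$-colouring $\sigma$ of the node. Then, independently at each core vertex $v$, label the free half-edges $h$ by pairs $(\sigma(v),c_h)$. The sequence $(c_h)$ is uniform among those over $[k]\setminus\{\sigma(v)\}$ that use each of these colours at least $r$ times. By symmetry, each label is uniform on the set $\mathcal A$ of the $A$ ordered pairs of distinct colours.

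A labelling is *balanced* if each label occurs $N/A$ times. It is *consistent* with the matching if matched half-edges carry mutually reversed labels. Define the function of the matching
$$Z=\Pr\nolimits_Y[Y\text{ is balanced and consistent}].$$

**Proposition 2.** $\Pr[\mathcal E\text{ and }Z\le\mathbb EZ/\ln n]=o_n(1)$.

Proposition 2 is proved in Section 6. In a consistent labelling, $\sigma$ is a colouring, and every core vertex has at least $r$ edges to core vertices of each other colour. For $r=1$ no core vertex can be the first to change, which proves Theorem 3 in that case.

### 5.1 The case $r=2$

Let $S$ be a set of core vertices, with a target colour $\tau(v)\ne\sigma(v)$ for each $v\in S$. Call the half-edges at $v$ labelled $(\sigma(v),\tau(v))$ *active*. Say that $S$ is *closed* if, for some such $\tau$, all active half-edges lead into $S$. A vertex is *loose* if it lies in a closed set of size at most $k^{-5}n$.

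Along a sequence of moves, the core vertices that have ever changed form a closed set: let $\tau(v)$ be the first new colour of $v$. Suppose at most $\sqrt n$ vertices are loose. Each move adds at most $n/(2k^5)$ vertices to this closed set, so by induction its size never exceeds $\sqrt n$. It remains to find a consistent labelling with at most $\sqrt n$ loose vertices.

In the *planted* law, $Y$ is conditioned to be balanced and the matching is uniform among those consistent with $Y$. Fix $Y$ and a vertex $v$. Explore a closed set from $v$ by revealing the partners of unmatched active half-edges one at a time, and sum over the choices of $\tau$.

At each step there are at least $N/(2A)$ possible partners. There are three kinds of step.

- **P.** We reach a new vertex with exactly two half-edges carrying the partner's label, and these are made active. The number of unmatched active half-edges is unchanged. Each colour has at most $N/(kD_-)$ core vertices, so the probability is at most $4q/D_-\le1/50$.
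- **B.** We reach a new vertex in any other way. There are at most $k$ choices of target, and the number of unmatched active half-edges increases.
- **C.** We reach one of the $s$ vertices already found. The probability is at most $3k^2s/n$, and the number of unmatched active half-edges drops by at most two.

A complete exploration with $p,b,c$ steps of these kinds has $2c\ge b+2$. Let $t=p+b+c$. Since $s\le\min(t+1,k^{-5}n)$, a given word of steps contributes at most
$$k\cdot50^{-p}k^b(3k^{-3})^{c-1}\frac{3k^2(t+1)}n\le50^{-p}(3/k)^{c-1}\frac{3k^3(t+1)}n\le50^{1-t}\frac{3k^3(t+1)}n .$$
There are $3^t$ words of length $t$, so $v$ is loose with probability $O_n(1/n)$.

Thus more than $\sqrt n$ vertices are loose with planted probability $O_n(n^{-1/2})$. Equivalently, the part of $Z$ that comes from such labellings has mean $O_n(n^{-1/2})\mathbb EZ$. By Markov's inequality it is w.h.p. less than $\mathbb EZ/\ln n$. Proposition 2 now supplies the required labelling. ∎

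## 6 Proof of Proposition 2

Let $Y,Y'$ be independent labellings. Let $P(\rho)$ be the probability that the pairs of labels $(Y_h,Y'_h)$ have empirical distribution $\rho$ on $\mathcal A^2$, and let $u$ be the uniform distribution. Call $\rho$ *admissible* if $N\rho$ is integral, both marginals of $\rho$ are uniform, and $\rho$ is invariant under reversing both labels.

**Proposition 3.** *For admissible $\rho$,*
$$P(\rho)\le\exp\Big(-\Big(\frac12+\frac\epsilon{4d}\Big)N\,\mathrm{KL}(\rho\|u)\Big).$$
*If $\rho\ge u/2$, the right side may be multiplied by $O_n(N^{-(A^2-1)/2})$.*

Proposition 3 is proved in Section 7.

For distinct half-edges $h,h'$ of one node, let $T_{hh'}$ be the doubly stochastic matrix giving the law of $Y_{h'}$ conditional on $Y_h$. Nodes of bounded size give finitely many such matrices. By Lemma 3(ii), the pairs in nodes of size greater than $b$ number $O_n(N/b)$.

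It suffices to argue along subsequences. So assume that, for each matrix $T$, the number of ordered pairs with $T_{hh'}=T$, divided by $N$, tends to a limit $f(T)$. Let $\Pi_0$ be the label-reversal matrix. On $\mathbf 1^\perp\otimes\mathbf 1^\perp$ define
$$M=\sum_Tf(T)\,T\otimes T,\qquad\Pi=\Pi_0\otimes\Pi_0 .$$

### 6.1 The second moment

The label counts of $Y$, and those of $(Y,Y')$, are sums of independent vectors, one per node. They satisfy the lattice local limit theorem, for two reasons.

First, Lemma 3(ii) gives Lyapunov's condition. Second, the vertices in Lemma 3(iv) give linearly many summands with two fixed laws, and the differences of their support points generate the whole zero-sum lattice. Indeed, we can change the second coordinate of one spare half-edge, or change the colour of a vertex with $D$ or $D+1$ half-edges. These summands also make the covariance nondegenerate and the characteristic function exponentially small away from the origin of the dual torus.

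Use a superscript $0$ for the model in which all labels are independent and uniform. Let $b$ be the probability that $Y$ is balanced. A pair of labellings of admissible type $\rho$ is consistent with probability
$$\Psi(\rho)=\frac1{(N-1)!!}\prod_{\{y,\bar y\}}(N\rho_y)!,$$
where $\bar y$ is the reversal of $y\in\mathcal A^2$. The quantity $Z^0$ does not depend on the matching. Hence $w(\rho)=P^0(\rho)\Psi(\rho)/(Z^0)^2$ is a probability distribution on admissible $\rho$, and $\mathbb EZ/Z^0=b/b^0$. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_\rho w(\rho)\,\frac{P(\rho)}{P^0(\rho)}\Big(\frac{b^0}b\Big)^2. \tag{1}$$

Put $\xi=A\sqrt N(\rho-u)$. It ranges over a translated lattice in the $\Pi$-invariant subspace $E$ of $\mathbf 1^\perp\otimes\mathbf 1^\perp$. Since $w(\rho)\propto1/\prod_{\{y,\bar y\}}(N\rho_y)!$, Stirling's formula shows that under $w$ the vector $\xi$ is asymptotically a centred Gaussian with covariance $I+\Pi$.

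The covariance of the counts of $(Y,Y')$ is block diagonal. Two blocks belong to $Y$ and $Y'$ separately. The third, on $\mathbf 1^\perp\otimes\mathbf 1^\perp$, tends after normalisation to $\Sigma=I+M$. The first two blocks cancel against $(b^0/b)^2$. So, uniformly for bounded $\xi$, the factor multiplying $w(\rho)$ in (1) is asymptotic to
$$(\det\Sigma)^{-1/2}\exp\big(-\tfrac12\xi^{\mathsf T}(\Sigma^{-1}-I)\xi\big).$$

By Proposition 3 and Stirling's formula, a term of (1) with $\rho\ge u/2$ is $O_n(N^{-\dim E/2})e^{-c|\xi|^2}$, for some $c>0$ independent of $n$. The other terms have exponentially small sum. Dominated convergence gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\to\Big(\det\Sigma\cdot\det\big(I+(I+\Pi)(\Sigma^{-1}-I)\big)\Big)^{-1/2}=\det(I-\Pi M)^{-1/2}<\infty. \tag{2}$$

### 6.2 Short cycles

We use Janson's form of small subgraph conditioning [12, Theorem 1]. Suppose that:

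1. the counts $X_i$ converge jointly to independent $\mathrm{Po}(\lambda_i)$ variables $X_i^\infty$;
2. under the law biased by $Z$, their joint factorial moments converge to those of independent $\mathrm{Po}(\lambda_i(1+\delta_i))$ variables;
3. $\sum\lambda_i\delta_i^2<\infty$ and $\mathbb EZ^2/(\mathbb EZ)^2\to\exp(\sum\lambda_i\delta_i^2)$.

Then $Z/\mathbb EZ$ converges, jointly with the $X_i$, to $\prod_i(1+\delta_i)^{X_i^\infty}e^{-\lambda_i\delta_i}$. This limit is almost surely positive unless $X_i^\infty>0$ for some $i$ with $\delta_i=-1$.

A cycle of length $\ell\ge1$ in the matching of the nodes passes through $\ell$ pairs of half-edges. Its *type* is the sequence $(T_1,\dots,T_\ell)$ of their matrices, up to rotation and reversal, where reversal transposes the matrices. Let $X_i$ count the cycles of type $i$, and let $\lambda_i$ be the sum of $\prod_jf(T_j)/(2\ell)$ over the sequences of that type. We use the types with $\lambda_i>0$.

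Condition 1 is the usual factorial moment computation. Overlapping cycles are negligible. They use $j\ge3$ half-edges of some node, and by Lemma 3(ii) such a node contributes a factor $O_n(N^{j/3-j/2})$.

The law biased by $Z$ is the planted law. In it, $\ell$ prescribed edges have probability $(1+o_n(1))(A/N)^\ell$ if their labels are consistent, and zero otherwise. By the local limit theorem, conditioning on balance does not asymptotically affect boundedly many nodes, since each has $O_n(n^{1/3})$ half-edges. The same computation therefore gives condition 2, with
$$1+\delta_i=A^\ell\,\Pr\nolimits_Y[\text{the cycle is consistent}]=\operatorname{tr}(T_1\Pi_0\cdots T_\ell\Pi_0).$$

Thus $\delta_i$ is the trace of this product on $\mathbf 1^\perp$, and the types of length $\ell$ satisfy $\sum\lambda_i\delta_i^2=\operatorname{tr}((\Pi M)^\ell)/(2\ell)$. By Cauchy–Schwarz and Fatou's lemma, conditions 1 and 2 give
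$$\liminf\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\ge\exp\Big(\sum_{i\le j}\lambda_i\delta_i^2\Big)\quad\text{for every }j.$$
So the series converges, by (2). For small $z$ we have
$$\det(I-z\Pi M)^{-1/2}=\exp\sum_\ell\frac{z^\ell\operatorname{tr}((\Pi M)^\ell)}{2\ell}.$$
This identity extends to $z=1$ by Abel's theorem, which gives condition 3.

Finally, on $\mathcal E$ the nodes and edges of any cycle of fixed length form a 3-colourable graph. A colouring of it prescribes at most two labels at each vertex. These extend to a labelling because $D_-\ge rq+2$. Hence no cycle with $\delta_i=-1$ occurs on $\mathcal E$, and Janson's theorem gives Proposition 2. ∎

## 7 Proof of Proposition 3

Let $p$ be a distribution on a $q\times q$ grid. Call the rows and columns *lines*. Let $F(p)$ be the probability that $D$ independent samples from $p$ hit every line at least $r$ times. Let $K(p)$ be the relative entropy of $p$ from the uniform distribution $p_0$. Let $\kappa(p)$ be the sum of the relative entropies of its two marginals from uniform.

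**Lemma 4.** *There is $\beta=L/\ln k+o(1)$, with $\beta\ge0$, such that for all $D\in[D_-,D_+]$ and all $p$,*
$$\ln\frac{F(p)}{F(p_0)}\le\ell(p):=\beta K(p)+k^{0.9}\kappa(p).$$

Lemma 4 is proved in Section 7.1. We also use the inequality
$$(w-1/q)^2\le\frac{1+o(1)}{\ln k}\big(w\ln(qw)-w+1/q\big)\qquad(0\le w\le1+o(1)), \tag{3}$$
and the same inequality with $k$ in place of $q$. It holds because the last bracket divided by $(w-1/q)^2$ equals $\int_0^1\frac{(1-t)\,dt}{(1-t)/q+tw}$, which decreases in $w$.

Write a pair of labels $(i,j),(i',j')$ as $(s,t)$, with $s=(i,i')$ and $t=(j,j')$. Under an admissible $\rho$, both $s$ and $t$ have the same law $\nu$ on $[k]^2$, and $\nu$ has uniform marginals. Let $p_s$ be the law of $t$ given $s$, on the grid $j\ne i$, $j'\ne i'$. Let $K_0$ be the relative entropy of $\nu$ from uniform, and put
$$K_1=\mathbb E_\nu K(p_s),\qquad\kappa_1=\mathbb E_\nu\kappa(p_s).$$
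Then $\mathrm{KL}(\rho\|u)=K_0+K_1$.

*Comparing $K_1$ with $K_0$.* By (3),
$$V:=\sum_s\nu(s)^2-k^{-2}\le(1+o(1))\frac{K_0}{k\ln k}.$$
Let $\nu_s$ be $\nu$ conditioned on the grid of $s$, which has $\nu$-mass $1-2/k+\nu(s)$. Put $J=\mathbb E_\nu\mathrm{KL}(p_s\|\nu_s)$. Jensen's inequality gives
$$K_1=J+K_0-\mathbb E_\nu\ln\frac{1-2/k+\nu(s)}{(q/k)^2}\ge J+K_0-(k/q)^2V .$$
So $K_1=K_0+J'-(k/q)^2V$ for some $J'\ge J$.

The variational formula for relative entropy gives
$$\mathrm{KL}(Q\|\mathrm{unif})\le2\,\mathrm{KL}(Q\|Q')+\chi^2(Q'\|\mathrm{unif}).$$
Apply this to the marginals of $p_s$ and $\nu_s$. The first marginal of $\nu_s$ is proportional to $1-k\nu(j,i')$, so its $\chi^2$-divergence averages to $O(V)$. The second marginal is symmetric. Hence $\kappa_1\le4J'+O(K_0/k)$.

*Tilting.* Put $g(s)=k^2\nu(s)$ and
$$\varphi(s,t)=\ln(q^2p_s(t))+\frac{\ln g(s)}{D_+}-\frac{\ell(p_s)}{D_-},$$
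with $\varphi=-\infty$ off the support of $\rho$. Given the colours $s_v$, the labels at different vertices are independent. The product of $q^2p_{s_v}(t_h)$ over the half-edges at $v$ has conditional mean $F(p_{s_v})/F(p_0)$, with $D=D_v$. Lemma 4 therefore gives
$$\mathbb E\,e^{\sum_h\varphi(s_h,t_h)}\le\mathbb E\prod_vg(s_v)^{D_v/D_+}\le\mathbb E\prod_v\Big(1+\frac{D_v}{D_+}(g(s_v)-1)\Big).$$

The last expectation factorises over nodes, and each $g(s_v)-1$ has mean zero. An isolated vertex contributes 1. With $\zeta=\|g-1\|_\infty$, a node $a$ contributes at most $(1+\zeta)^{|a|}-|a|\zeta\le e^{|a|^2\zeta^2}$. Pinsker's inequality gives $\zeta^2\le2k^4K_0$. By Lemma 3(ii), the product is at most $e^{2nK_0/k}$.

Since $N=(1+o(1))nd$, Markov's inequality yields
$$-\frac dN\ln P(\rho)\ge dK_1+(1-o(1))K_0-(1+o(1))(\beta K_1+k^{0.9}\kappa_1).$$
Subtract $\frac d2(K_0+K_1)$ and insert the bounds above. What remains is at least
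$$\Big(1-\frac{x/2+L}{\ln k}-o(1)\Big)K_0+\Big(\frac d2-2-5k^{0.9}\Big)J'\ge\frac\epsilon2K_0+J'\ge\frac\epsilon4(K_0+K_1).$$
This proves the first assertion.

The step by Markov's inequality discards exactly the probability of type $\rho$ under the law tilted by $e^{\sum\varphi}$. The nodes remain independent under that law. If $\rho\ge u/2$, then $\varphi$ is bounded independently of $n$. The vertices of Lemma 3(iv) then give each of their possible labellings a probability bounded below. Fourier inversion bounds every point probability of the counts by $O_n(N^{-(A^2-1)/2})$. ∎

### 7.1 Proof of Lemma 4

Write $K=K(p)$, $\kappa=\kappa(p)$ and $w_{ab}=qp(a,b)$. For a line $a$ put $z_a=qp(a)-1$. Then
$$qK=\sum_{a,b}\big(w_{ab}\ln(qw_{ab})-w_{ab}+1/q\big),\qquad q\kappa\ge\tfrac13\sum_a\min(z_a^2,|z_a|).$$

Let $F^\pm$ be $F$ with $D$ replaced by a $\mathrm{Po}(d^\pm)$ number of samples, where $d^\pm=d\pm3d^{0.6}$. Then $x^\pm:=d^\pm/q=x+O(k^{-0.39})$. By monotonicity and Poisson tail bounds,
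$$F^--e^{-d^{0.1}}\le F\le(1+e^{-d^{0.1}})F^+. \tag{4}$$

**Step 1: an estimate with additive error.** Call a line *good* if $|z_a|\le\ln^{-2}k$. Its Poisson mean is then $x+o(1)$. Apply Lemma 2 to the good lines.

The sum of $1+|z_a|$ over the other lines is $O(q\kappa\ln^4k)$, and $\sum_az_a=0$ over all lines. The function $y\mapsto\Pr[\mathrm{Po}(y)<r]$ is convex for $y\ge1$. Using its tangent at $x^+$, we get
$$\sum_{a\text{ good}}\theta_a\ge2L-O(k^{-0.38})-k^{o(1)}\kappa .$$

Take a good row $a$ and a good column $b$, and let $y=\lambda_b-t\lambda_{ab}$. For $r=1$ we have $\theta_{ab}(t)=e^{-\lambda_a-y}$. For $r=2$ this is multiplied by $t\lambda_{ab}+(1+y)(1+\lambda_a-t\lambda_{ab})$. In both cases
$$\theta_{ab}(t)\le(1+o(1))\,\theta\,G(y),\qquad G(y)=e^{-y}\big(1+(1+y)^2/x\big), \tag{5}$$
and $G$ is decreasing.

If $w_{ab}\le1/2$, then (5) is at most $k^{-3/2+o(1)}$. These cells contribute at most $k^{-0.4}$ in total. If $w_{ab}>1/2$, then
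$$\lambda_{ab}\int_0^1\theta_{ab}(t)\,dt\le(1+o(1))\,\theta\big(e^{-x(1-w_{ab})}+O(1/x)\big)\le(1+o(1))\,\theta\,(w_{ab}-1/q)^2 .$$
Summing with the help of (3), we obtain
$$\ln F^+(p)\le-2L+(1+o(1))\frac L{\ln k}K+k^{o(1)}\kappa+O(k^{-0.38}). \tag{6}$$

Harris's inequality and (4) give $\ln F(p_0)\ge-2L-O(k^{-0.38})$. This proves the lemma if $K\ge k^{-0.3}$ or $\kappa\ge k^{-1.2}$.

**Step 2: the neighbourhood of $p_0$.** Now suppose $K<k^{-0.3}$ and $\kappa<k^{-1.2}$. Then $|z_a|\le2k^{-0.1}$ for every line. Put $p_t=p_0+t(p-p_0)$. Harris's inequality, (4) and (6) show that $F(p_t)$ and $F^+(p_t)$ both equal $e^{-2L+o(1)}$.

By symmetry, $F(p_t)$ has derivative zero at $t=0$. Hence
$$\ln\frac{F(p)}{F(p_0)}\le\int_0^1(1-t)\frac{\partial_t^2F(p_t)}{F(p_t)}\,dt. \tag{7}$$

The second derivative replaces two of the samples by the signed measure $p-p_0$. Condition on the other $D-2$ samples, and let $T$ be the set of lines they hit fewer than $r$ times. For a line in $T$, let $I,I'$ indicate that the two remaining samples hit it. That line is completed with indicator $I+I'-II'$ or $II'$.

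Expand the product of these indicators over $T$. Its terms are indexed by pairs $U,U'$ with $U\cup U'=T$, and the coefficients have modulus at most one. Terms with $U$ or $U'$ empty vanish, because $p-p_0$ has total mass zero. In every surviving term, each of $U,U'$ is a line or a *cell*, where a cell is identified with its two lines. In particular $|T|\le4$.

Let $\theta_T$ be the probability that all lines of $T$ are hit fewer than $r$ times in the Poisson model defining $F^+(p_t)$. We claim that the deficient set of the $D-2$ samples equals $T$ with probability at most $(1+o(1))\theta_TF(p_t)$.

To see this, condition on the samples that hit $T$. There are at most four of them, and the probability of any such collection is $1+o(1)$ times its Poisson probability. Completing the other lines is monotone in the number of other samples, and in the Poisson model this number exceeds $D$ with probability $1-o(1)$. So we may pass to the Poisson model. There Harris's inequality bounds the probability by $\theta_T$ times the probability of completing the other lines. Again by Harris's inequality, the latter is at most $(1+o(1))F^+(p_t)$. This proves the claim.

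With $\Delta_U=q|p(U)-p_0(U)|$, we conclude that
$$\frac{\partial_t^2F(p_t)}{F(p_t)}\le(1+o(1))\,x^2\sum_{U,U'}\Delta_U\Delta_{U'}\,\theta_{U\cup U'}. \tag{8}$$

*The main terms.* Suppose $U=U'$ is a cell. Then (5) applies with $y\ge(1-o(1))(1-t)x$, and $\int_0^\infty yG(y)\,dy=1+o(1)$. So these terms contribute to (7) at most
$$(1+o(1))\,\theta\sum_{\text{cells}}\Delta_U^2\le(1+o(1))\frac L{\ln k}K .$$

*The other terms.* Call a cell *heavy* if $w_{ab}\ge1/10$, and *light* otherwise. A line contains at most 11 heavy cells. We have $\theta_T\le k^{-\mu+o(1)}$, where $\mu/q$ is the $p_t$-mass of the union of the lines in $T$. By (3), Pinsker's inequality and $\kappa\le2K$,
$$\sum_{\text{lines}}\Delta_U^2=O(q\kappa),\qquad\sum_{\text{cells}}\Delta_U^2=O(qK),$$
$$\sum_{\text{lines, heavy cells}}\Delta_U=O\big(q(\sqrt\kappa+K)\big),\qquad\sum_U\Delta_U=O(q\sqrt K).$$
The remaining terms of (8) fall into four classes.

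1. *$T$ is one line.* The total is at most $k^{o(1)}\kappa$.
2. *$T$ is a cell and $U$ or $U'$ is a line.* Here $\theta_T\le k^{-1+o(1)}$ for heavy cells and $\theta_T\le k^{-1.9+o(1)}$ for light ones. So the sum of $\theta_T$ over the cells of any line is at most $k^{-0.9+o(1)}$. By Cauchy–Schwarz the total is at most $k^{0.1+o(1)}\kappa+k^{0.05+o(1)}\sqrt{\kappa K}$.
3. *$T$ contains two parallel lines, and $U$ or $U'$ is a line or a heavy cell.* Here $\theta_T\le k^{-2+o(1)}$, so the total is at most $k^{o(1)}(\sqrt\kappa+K)\sqrt K$.
4. *$U,U'$ are distinct light cells.* Then $\theta_T\le k^{-2.7+o(1)}$, unless $T$ has four lines and its other two cells are both heavy. For each $U$ the exception concerns at most 121 cells $U'$, and there $\theta_T\le k^{-2+o(1)}$. The total is at most $k^{-0.7+o(1)}K$.

Since $K<k^{-0.3}$, the four totals sum to at most $k^{-0.1}K+k^{0.4}\kappa$. Substituting into (7) proves the lemma. ∎

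## 8 Remaining proofs

### 8.1 Proof of Lemma 1

For (i), the expected number of violating sets of size $s$ is at most $\big(O(d^{3/2})\sqrt{s/n}\big)^s$. The sum over $s\le n/d^4$ is $o_n(1)$.

For (ii), a violation gives a set of $s\le mn/(10d)$ vertices spanning at least $(m-1)s/2$ edges. Put $z=esd/((m-1)n)\le0.3$. The expected number of such sets is at most
$$(en/s)^sz^{(m-1)s/2}\le(dz^{(m-3)/2})^s,$$
and these bounds sum to $o_n(1)$.

Part (iii) consists of standard first moment bounds. ∎

### 8.2 Proof of Lemma 2

Give each pair a $\mathrm{Po}(t\lambda_{ab})$ variable, and give each $a$ an additional private $\mathrm{Po}((1-t)\lambda_a)$ variable. Let $\Phi(t)$ be the probability that all totals in $S$ are at least $r$. Then $\ln\Phi(0)\le-\sum_{a\in S}\theta_a$. Differentiating the Poisson laws gives
$$\Phi'(t)=\sum_{\{a,b\}\subseteq S}\lambda_{ab}\Pr\big[N_a=N_b=r-1,\ N_c\ge r\ \ \forall c\in S\setminus\{a,b\}\big].$$
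Let $Q$ be the probability of the condition on $S\setminus\{a,b\}$. By Harris's inequality, the displayed probability is at most $\theta_{ab}(t)Q$, and $\Phi(t)\ge(1-\theta_a)(1-\theta_b)Q$. Integrating $\Phi'/\Phi$ gives the lemma. ∎

### 8.3 Proof of Lemma 3

Given its degrees, $\mathbf G^*$ is a configuration model. Let $B_0$ be the set of vertices whose degree differs from $d$ by more than $d^{0.6}$. W.h.p. $0<|B_0|\le ne^{-d^{0.1}}$.

Start with $B=B_0$. Repeatedly reveal all edges meeting $B$, and add to $B$ a vertex with at least three edges to $B$. The unrevealed half-edges remain uniformly matched.

If $B$ reached size $2|B_0|$, it would span at least $\frac32|B|$ edges, contrary to Lemma 1(i). So $|B|<2|B_0|$. Take the complement of $B$ as the core. Each core vertex has at most two revealed half-edges, which gives (i).

Consider a revealed component $a$ with at least two vertices. The same edge count shows that at least half of $B\cap a$ lies in $B_0$. Every edge of $a$ meets $B$. So a minimal tree $T$ in $a$ containing $B\cap a$ has $t\le2|B\cap a|$ vertices. At least $t/4$ of them lie in $B_0$, and $t\le n/d^4$.

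Let $o_v$ count the edges from $v\in T$ to vertices outside $T$. Then $|a|\le t+\sum_vo_v$. By Lemma 1(i), at most $6t/d^{0.6}$ vertices of $T$ have more than $d^{0.6}/2$ half-edges inside $V(T)$. So at least $t/5$ of them satisfy $|o_v-d|>d^{0.6}/2$.

Let $W_t$ be the sum of $(t+\sum_vo_v)^3$ over all $t$-vertex trees with this last property. The expected number of $t$-vertex trees is at most $n(3d)^t$. Given a tree, the $o_v$ are independent Poisson variables with means within 1 of $d$. So the property has probability at most $2^te^{-d^{0.2}t/100}$, and Cauchy–Schwarz gives
$$\mathbb EW_t\le ne^{-d^{0.1}t}\qquad(t\le n/d^4).$$
For fixed $t$, $W_t$ is a local subgraph statistic with variance $O_n(n)$. Apply Chebyshev's inequality for $t\le t_0$ and Markov's inequality for $t>t_0$, and let $t_0\to\infty$. W.h.p. $\sum_tW_t\le\frac12k^{-5}n$.

Finally, reveal fewer than $A/2$ further uniformly chosen edges, so that (iii) holds. W.h.p. their endpoints are distinct, which preserves (i). The sizes of the components they meet are bounded in probability, which gives (ii).

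W.h.p. each of the degrees $\lfloor d\rfloor$ and $\lfloor d\rfloor+1$ occurs at least $n/(10\sqrt d)$ times. At most $2k^{-5}n$ vertices meet a revealed edge, which gives (iv). ∎
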